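# PENALIZED-WEIGHT ROBUST OPTIMAL TRANSPORT AT A FIXED OUTLIER FRACTION: FROM LOGARITHMIC TO PARAMETRIC RATES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Penalized-weight robust optimal transport (PW-ROT), a family that contains ROBOT, fits a model under a bounded transport cost and flags the observations that the fitted model cannot reach. For a Gaussian model with a fixed fraction of separated outliers, the known error bound is at best logarithmic, and it was left open whether the estimator is really so slow. We show that the answer depends on the dimension $d$. The error of the hard clip has exact order $(\log n)^{-1/2}$ for $d=1$ and stays logarithmic for $d=2$. Up to logarithms it is $n^{-1/3}$ for $d=3$ and $n^{-1/2}$ for $d=4$, and for $d\ge5$ it has exact order $n^{-1/2}$. These rates hold in every symmetric, smooth, strongly log-concave location model. In the Gaussian model, suitably tuned flags recover any fixed outlier fraction below $1/2$ under a separation condition that is necessary for every procedure. We also prove exact recovery in arbitrary models, without identifiability, up to a sharp outlier fraction.

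## 1 INTRODUCTION

Robust versions of optimal transport (OT) limit the effect of distant observations on a fitted model. ROBOT (Mukherjee et al., 2021) clips the ground cost at a threshold $\lambda$. PW-ROT (Anonymous, 2027; cited below as [PW]) extends the clip to a family indexed by a power $r\ge1$ and adds a rule for flagging outliers. Its main result, Theorem 4.2, bounds the estimation error at outlier fraction $\epsilon_n$ and deduces exact recovery when that error is below a margin. For fixed $\lambda$ and $d\ge3$ the bound is $O(\sqrt{\epsilon_n}+n^{-1/(2d)})$. The theorem needs an identifiable model, and for Gaussian inliers the range of thresholds derived from it requires $\epsilon_n=o(1/\log n)$. Separate arguments cover fixed fractions for point-mass models and for models with bounded support.

The mean-estimation experiments of both papers fit $\mathcal N(\theta,I_d)$ at a fixed outlier fraction. In that setting the bound of [PW] is never better than $(\log n)^{-1/2}$, and its Remark D.13 leaves the true rate open. We therefore ask: *what do the estimator and its flags achieve when the outlier fraction does not vanish?*

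The population criterion is extremely flat at the true parameter, so uniform approximation by it cannot give a fast rate. We work with the empirical criterion instead. Each inlier must collect model mass $1/n$ from a cell around it, and we prove that this creates curvature at least of order $n^{-2/d}$. The gradient noise is about $n^{-1/2-2/d}$ from the bulk of the sample and $n^{-1}$ from its extremes. The ratio, $n^{-1/2}+n^{2/d-1}$, explains why the rate improves with the dimension.

**Contributions.**

1. **The rate in every dimension (Theorem 4.1).** We prove upper and lower bounds that match up to constants for $d=1$ and $d\ge5$, and up to logarithms otherwise. This settles the question of [PW].
2. **Exact recovery at the optimal separation (Theorem 4.2).** In the Gaussian model, PW-ROT succeeds whenever any procedure can. The threshold $\lambda$ need not grow.
3. **Exact recovery in arbitrary models (Theorem 4.3).** At flag level $\alpha$, recovery holds for outlier fractions below $\min\{\alpha/2,(1-\alpha)/(1+r)\}$, and this constant is sharp.
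4. **Arbitrary outliers (Proposition 4.4).** In our location models, with $\lambda$ at least a constant times $\log n$, the error is $O_{\mathbb P}(\epsilon_n\sqrt\lambda+n^{-1/2})$.

**Organization.** Section 2 discusses earlier work, Section 3 states the convexity result, Section 4 gives the statistical results, and Section 5 lists limitations. The appendices contain all proofs.

## 2 Related Work

**Robust OT estimation.** Ma et al. (2026) prove consistency of minimum-ROBOT estimators for the minimizer associated with the data law. Nietert et al. (2023) obtain minimax guarantees for distribution estimation by partial OT with a given trimming level. Recent methods use a KL-relaxed marginal (Jacobs et al., 2026) or sample selection (Xu et al., 2026). As far as we know, none of these works determines the parameter rate studied here.

**Robust OT and outlier detection.** The closest work is [PW], from which we take the cost, the data model and the flags. We also use its observation that separated outliers turn the problem into partial transport of the inliers (Proposition 4.1 there), and its localization by comparing criterion values.

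**Partial and semi-discrete transport.** Caffarelli & McCann (2010) study partial transport and the monotonicity of its active regions. Del Barrio & Matrán (2013) find the length scale $n^{-1/d}$ of incomplete transport for uniform samples. The description of semi-discrete partial transport by cells is standard (Lévy, 2022). Benamou et al. (2016, Lemmas 2.3–2.4) show that cell volumes are log-concave in the potentials. We combine that idea with a comparison principle of the type used by Oliker & Prussner (1988). Our midpoint construction is McCann's (1997) interpolation, whose use under density constraints is discussed by De Philippis et al. (2016). The level-set iteration in Lemma C.1 resembles expansion arguments for matchings (Motwani, 1994). Our contribution is the quantitative convexity in the location parameter and its statistical consequences.

## 3 The PW-ROT Criterion and Its Curvature

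For $\lambda>0$, $r\ge1$ and a squared distance $t$, the cost of [PW, Theorem 3.1] is
$$\rho_{\lambda,r}(t)=\min_{0\le w\le1}\Big\{\frac{w^rt}{r}+\lambda(1-w)\Big\}.\tag{1}$$
For $t\le\lambda$ the optimal weight is $1$ and the cost is $t/r$. For $t>\lambda$ the optimal weight is $w=(\lambda/t)^{1/(r-1)}$, read as $0$ if $r=1$, and the cost is $\lambda(1-\frac{r-1}{r}w)$. The *hard clip* $r=1$ is $\min(t,\lambda)$. Write $\rho=\rho_{\lambda,r}$, and let $\mathrm{OT}_\rho$ be the transport value for the cost $\rho(\|x-y\|^2)$.

**Assumption 1** (Location model). *For $\theta\in\mathbb R^d$, $\nu_\theta$ has density $f_\theta=f(\cdot-\theta)$. Here $f=e^{-V}$, $V$ is even and $C^2$, and $aI\preceq\nabla^2V\preceq bI$ with $0<a\le b$.*

This includes every nondegenerate Gaussian location model. For points $x_1,\dots,x_N$ with $N<n$, define the unclipped partial-transport criterion
$$G(\theta)=\min\Big\{\sum_{j=1}^N\int\|x_j-y\|^2d\sigma_j(y):\ \sigma_j\ge0,\ \ \sigma_j(\mathbb R^d)=\frac1n,\ \ \sum_j\sigma_j\le\nu_\theta\Big\}.\tag{2}$$

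**Theorem 3.1** (Curvature from discreteness). *Under Assumption 1 there is $c>0$, depending only on $f$, such that for $n/2\le N<n$ and any distinct $x_1,\dots,x_N$, the function $G(\theta)-c\,n^{-2/d}\|\theta\|^2$ is convex and differentiable on $\mathbb R^d$.*

(Proof: Appendix B.) The statement is deterministic and global. The proof also shows that each dual variable of (2) is convex in $\theta$, which lets us bound the effect of a single observation on $\nabla G$.

## 4 Theoretical Analysis

**Setting.** The indices $1,\dots,n$ are split into fixed sets $\mathcal I$ and $\mathcal O$, with $|\mathcal O|=\epsilon_nn$ and $|\mathcal I|=N$. The inliers are i.i.d. from $P$. The outliers may depend on them. With $P_n$ the empirical law of all the data, $\hat\theta_n$ is any minimizer of $F_n(\theta)=\mathrm{OT}_\rho(P_n,\nu_\theta)$. With $B(x,s)$ the closed ball, the flagged set at level $\alpha$ is
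$$\hat{\mathcal O}=\{i:\ \nu_{\hat\theta_n}(B(x_i,\sqrt\lambda))<\alpha\}.$$
The dimension is fixed, $\ell=\log n$, and "with high probability" means with probability tending to one.

### 4.1 Estimation and exact outlier recovery

**Assumption 2** (Fixed fraction of separated outliers). *$P=\nu_{\theta_0}$ and $\epsilon_n\to\epsilon\in(0,1/2)$. Every outlier is at distance at least $D_n$ from $\theta_0$, where for some $\beta>0$ and all large $n$,*
$$P\big(\|X-\theta_0\|>D_n-2\sqrt{\lambda_n}\big)\le n^{-\beta}.$$

For $\mathcal N(\theta_0,I_d)$ it suffices that $D_n\ge2\sqrt{\lambda_n}+\sqrt d+\sqrt{2\beta\ell}$. We consider two tuning regimes:

- **(H)** $r=1$, $\lambda_n\ge\lambda_0>0$ and $\lambda_n=O(\ell)$. This covers fixed thresholds and the logarithmic ones of [PW].
- **(S)** $r\ge1$ is arbitrary and $\lambda_n=n^{-1/(d+2)}$.

Define the following rates.

| | $d=1$ | $d=2$ | $d=3$ | $d=4$ | $d\ge5$ |
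|---|---|---|---|---|---|
| $e_n^+$ | $\ell^{-1/2}$ | $\ell^{-1/2}$ | $n^{-1/3}\ell^{5/2}$ | $n^{-1/2}\ell^{3}$ | $n^{-1/2}$ |
| $e_n^-$ | $\ell^{-1/2}$ | $\ell^{-9/2}$ | $n^{-1/3}\ell^{-3/2}$ | $n^{-1/2}$ | $n^{-1/2}$ |

**Theorem 4.1** (Rate at a fixed outlier fraction). *Let Assumptions 1 and 2 hold. For every admissible placement of the outliers:*

*(a) Consistency. In regime (H) or (S), $\|\hat\theta_n-\theta_0\|\le C\ell^{-1/2}$ with high probability.*

*(b) Upper bound. In regime (H), if $d\ge3$ and $\beta>2/d$, then*
$$\|\hat\theta_n-\theta_0\|=O_{\mathbb P}\big(e_n^++n^{2/d-\beta}\sqrt\ell\big).$$

*(c) Lower bound. In regime (H), if $\beta>1$, there is $c>0$ with*
$$\liminf_n\mathbb P\big(\|\hat\theta_n-\theta_0\|\ge c\,e_n^-\big)>0.$$

**What Theorem 4.1 says.** (Proof: Appendix C.) For $\beta>1$ the error lies between $e_n^-$ and $e_n^+$. The estimator is therefore logarithmically slow exactly when $d\le2$, however far away the outliers are. For $d\ge5$ it reaches the parametric rate as soon as $\beta>1/2+2/d$. The slow rates belong to this estimator and are not limits of the problem: with a point-mass model the hard clip can return the inlier mean [PW, Corollary 4.3].

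An error of order $\ell^{-1/2}$ changes a Gaussian tail at level $1/n$ by only a constant factor. Part (a) is thus accurate enough for optimal detection. Let $H(t)=\mathbb P(\|Z\|>t)$ for $Z\sim\mathcal N(0,I_d)$.

**Theorem 4.2** (Optimal separation). *Let $\nu_\theta=\mathcal N(\theta,I_d)$, $P=\nu_{\theta_0}$ and $\epsilon_n\to\epsilon\in(0,1/2)$. Let the outliers lie at distance at least $D_n$ from $\theta_0$.*

*(a) Sufficiency. Use $r=1$ with a fixed $\lambda$, or regime (S). Given $\delta_n\in[1/n,1)$, define $\varrho_n$ by $nH(\varrho_n)=\delta_n$, and use the level $\alpha_n=\nu_0(B(x,\sqrt{\lambda_n}))$ with $\|x\|=\varrho_n$. If $nH(D_n)=o(\delta_n)$, then*
$$\mathbb P(\hat{\mathcal O}\ne\mathcal O)\le C\delta_n+o(1).$$

*(b) Necessity. Every procedure, even one that knows $\theta_0$ and $|\mathcal O|$, fails on some admissible instance with probability at least $\frac12\{1-(1-H(D_n))^N\}$.*

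**What Theorem 4.2 says.** (Proof: Appendix D.1.) If $nH(D_n)\to0$, take $\delta_n=\max\{1/n,\sqrt{nH(D_n)}\}$. Exact recovery is then possible, and achieved by PW-ROT, if and only if $nH(D_n)\to0$, that is,
$$D_n^2-2\log n-(d-2)\log\log n\to+\infty.$$
For comparison, the proof of [PW, Corollary 4.3] uses a separation larger than $10\sqrt{\log n}$. A constant $\delta_n$ gives a tuning that uses neither $D_n$ nor $\epsilon_n$. There is no conflict with the necessity of a growing threshold in [PW, Theorem 4.2(c)], because our level $\alpha_n$ tends to zero. For $d\ge5$ the same hard-clip fit is also root-$n$ consistent, since Assumption 2 then holds for every $\beta<1$.

### 4.2 General models and the role of r

We next fix the level $\alpha$ and drop the structural assumptions on the model. Let $P$ and $\nu_*$ be any two laws on $\mathbb R^d$. Let the model be any set of laws containing $\nu_*$; it may depend on $n$. Compute the flags from any member $\hat\nu_n$ with $\mathrm{OT}_\rho(P_n,\hat\nu_n)\le\mathrm{OT}_\rho(P_n,\nu_*)$, for instance a minimizer. Choose $R_n\to\infty$ with $nP(\|X\|>R_n)\to0$.

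**Theorem 4.3** (Arbitrary models). *Fix $r\ge1$ and $\alpha\in(0,1)$. Let $\epsilon_n\to\epsilon<1/2$, and put*
$$\epsilon^*=\min\Big\{\frac\alpha2,\ \frac{1-\alpha}{1+r}\Big\}.$$

*(a) If $\epsilon<\epsilon^*$, there is $K=K(\epsilon,\alpha,r)$ such that $\sqrt{\lambda_n}\ge KR_n$ and $\min_{i\in\mathcal O}\|x_i\|\ge K\sqrt{\lambda_n}$ imply $\mathbb P(\hat{\mathcal O}=\mathcal O)\to1$.*

*(b) If $\epsilon>\epsilon^*$, no such $K$ exists, even for exact minimizers in well-specified two-element models.*

**What Theorem 4.3 says.** (Proof: Appendix D.2.) Recovery at a fixed fraction needs no identifiability, continuity, coercivity or moment condition, so mixtures and generative models are covered. The best level is $\alpha=2/(r+3)$, which tolerates fractions below $1/(r+3)$. In this worst-case sense, softer powers tolerate fewer outliers.

Our last result improves [PW, Theorem 4.2(a)] in location models, at the threshold scale used there for recovery. It assumes no separation.

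**Proposition 4.4** (Arbitrary outliers). *Let Assumption 1 hold with $P=\nu_{\theta_0}$, and let $r\ge1$ and $\epsilon_n\le1/(4r+2)$. There is $K=K(f)$ such that, if $\lambda_n\ge K\ell$, then with high probability and for all outlier positions,*
$$\|\hat\theta_n-\bar x_{\mathcal I}\|\le2(\epsilon_n+n^{-2})\sqrt{\lambda_n},$$
*where $\bar x_{\mathcal I}$ is the inlier mean. Hence $\|\hat\theta_n-\theta_0\|=O_{\mathbb P}(\epsilon_n\sqrt{\lambda_n}+n^{-1/2})$.*

(Proof: Appendix D.3.)

## 5 Limitations and Conclusion

**Limitations.** Logarithmic gaps remain for $d=2,3,4$, and the lower bounds hold with probability bounded away from zero. The matching rates concern the hard clip under Assumption 1, with constants that depend on $d$ and $\epsilon$. The constant $K$ in Theorem 4.3 is not optimized. We do not analyze entropic solvers or data-driven tuning.

**Conclusion.** At a fixed outlier fraction, PW-ROT can converge much faster than its population criterion suggests, because the discreteness of the sample supplies curvature. From dimension three onward this curvature outweighs the noise of the extreme inliers. Detection at the optimal Gaussian separation is possible in every dimension.

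## A Conventions and Cited Results

By translation we take $\theta_0=0$. In probabilistic statements $n$ is large. The constants $c,C>0$ may change from line to line and depend on neither $n$ nor the outlier positions. Assumption 1 gives $\|\nabla V(y)\|\le b\|y\|$, $\langle y,\nabla V(y)\rangle\ge a\|y\|^2$, and
$$f(0)e^{-b\|y\|^2/2}\le f(y)\le f(0)e^{-a\|y\|^2/2}.$$
From (1), $\min(t,\lambda)/r\le\rho(t)\le\min(t,\lambda)$. We use the following published results.

**(T1)** Marginals of log-concave functions are log-concave (Prékopa, 1973).

**(T2)** Two compactly supported densities $g_0,g_1$ of equal mass have a coupling under which $y=(y_0+y_1)/2$ has a density $g$ with $g(y)\le\sqrt{g_0(y_0)g_1(y_1)}$ almost everywhere. For the Brenier map $T$, this follows from the Jacobian equations of McCann (1997, Section 4) and $\det\frac{I+DT}2\ge\sqrt{\det DT}$.

**(T3)** If $Z$ is a square-integrable function of independent variables and $Z_j$ does not depend on the $j$th, then $\operatorname{Var}Z\le\sum_j\mathbb E(Z-Z_j)^2$ (Efron–Stein; Boucheron et al., 2013, Theorem 3.1).

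**(T4)** If $P$ has all moments, the inlier empirical law satisfies $\mathbb EW_1(P_{\mathcal I},P)=O(N^{-1/2}\log N+N^{-1/d})$ (Fournier & Guillin, 2015, Theorem 1).

**(T5)** Let an optimal plan for $F_n(\theta)$ send $x_i$ to the measure $\sigma_i$. There is $v\in\mathbb R^n$ such that, for $\sigma_i$-a.e. $y$, the index $i$ maximizes $v_i-\rho(\|x_i-y\|^2)$ (Kantorovich duality; Villani, 2009, Theorem 5.10).

## B Convexity: Proof of Theorem 3.1

### B.1 Cells and prices

For $q\in[0,\infty)^N$ with $\sum_jq_j<1$, let $G(\theta,q)$ be (2) with $\sigma_j$ of mass $q_j$. For *prices* $p\in[0,\infty)^N$ define
$$\psi_p(y)=\max\big\{0,\max_j(p_j-\|x_j-y\|^2)\big\},\qquad A_j(p)=\{y:\psi_p(y)=p_j-\|x_j-y\|^2\}.$$
The *cells* $A_j(p)$ are compact and overlap in null sets. Their union is $S(p)=\bigcup_jB(x_j,\sqrt{p_j})$. Moreover,
$$\{(y,p):y\in A_j(p)\}\ \text{is convex},\tag{3}$$
because it is defined by $\|x_j-y\|^2\le p_j$ and by inequalities that are affine in $(y,p)$.

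**Lemma B.1** (Convex prices). *There is $p=p(\theta,q)$ with $\nu_\theta(A_j(p))=q_j$ for all $j$, such that:*

*(i) $G(\theta,q)=\langle q,p\rangle-\int\psi_p\,d\nu_\theta$, and every feasible $(\sigma_j)$ costs at least $G(\theta,q)+\int\psi_p\,d(\nu_\theta-\sum_j\sigma_j)$.*

*(ii) Each $p_j(\theta,q)$ is nondecreasing in $q$ and convex in $\theta$.*

*(iii) If $q'\le q$, then $G(\theta,q)-G(\theta,q')$ is convex in $\theta$ and lies in $[0,\langle q-q',p(\theta,q)\rangle]$.*

*(iv) $G(\cdot,q)$ is convex and differentiable, with*
$$\nabla_\theta G(\theta,q)=2\Big(\int_{S(p)}y\,d\nu_\theta-\sum_jq_jx_j\Big)=\int\psi_p(y)\nabla f(y-\theta)\,dy.\tag{4}$$

*Proof.* (i) Let $\Lambda(p)=\langle q,p\rangle-\int\psi_p\,d\nu_\theta$. Its partial derivatives are $q_j-\nu_\theta(A_j(p))$. Since
$$\Lambda(p)\le\Big(\sum_jq_j-1\Big)\max_jp_j+\max_j\int\|x_j-y\|^2d\nu_\theta,$$
it has a maximizer $p$ in $[0,\infty)^N$. If $p_j>0$, the $j$th derivative vanishes. If $p_j=0$, the cell is null and the derivative $q_j$ is nonpositive. In both cases $\nu_\theta(A_j(p))=q_j$. When $q_j=0$ we reset $p_j=0$, which leaves $\psi_p$ unchanged almost everywhere.

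Integrating $\|x_j-y\|^2\ge p_j-\psi_p(y)$ shows that a feasible plan costs at least $\Lambda(p)+\int\psi_p\,d(\nu_\theta-\sum_j\sigma_j)$. The plan $\sigma_j=\nu_\theta|_{A_j(p)}$ costs exactly $\Lambda(p)$.

(ii) We claim that $p\le p'$ whenever $p'\ge0$ and $\nu_\theta(A_j(p'))\ge q_j$ for all $j$. Otherwise, let $J$ be the set of indices where $p_j-p'_j$ takes its positive maximum. Then $q_j>0$ on $J$, so $E'=\bigcup_JA_j(p')$ is nonempty and compact. Let $E$ be the open set where $\max_J(p_j-\|x_j-y\|^2)$ strictly exceeds both $0$ and every $p_i-\|x_i-y\|^2$ with $i\notin J$. Then $E'\subseteq E\subseteq\bigcup_JA_j(p)$. The open set $E\setminus E'$ is nonempty, because a nonempty compact subset of $\mathbb R^d$ is not open. This gives the contradiction
$$\sum_Jq_j\le\nu_\theta(E')<\nu_\theta(E)\le\sum_Jq_j.$$

The claim gives uniqueness of $p$ and monotonicity in $q$. By (3) and (T1), $(\theta,p)\mapsto\nu_\theta(A_j(p))$ is log-concave. A convex combination of $p(\theta^0,q)$ and $p(\theta^1,q)$ therefore gives each cell mass at least $q_j$ at the same combination of $\theta^0$ and $\theta^1$. The claim now gives convexity.

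(iii) By (i), $G(\theta,\cdot)$ is a maximum of affine functions, with subgradient $p(\theta,q)$. Hence
$$G(\theta,q)-G(\theta,q')=\int_0^1\big\langle q-q',\,p(\theta,q'+s(q-q'))\big\rangle\,ds.$$
Apply (ii).

(iv) Taking $q'=0$ gives convexity. Translating the target of the optimal plan by $u$ gives $G(\theta+u,q)\le G(\theta,q)+\langle u,z\rangle+\|u\|^2$, where $z$ is the middle expression in (4). A convex function with this upper bound is differentiable at $\theta$, with gradient $z$. The smooth function $\theta'\mapsto\langle q,p\rangle-\int\psi_p\,d\nu_{\theta'}$ touches $G(\cdot,q)$ from below at $\theta$, which gives the second formula. □

### B.2 Strong convexity

Take $\theta^0,\theta^1$ with difference $\Delta=\theta^1-\theta^0$, $\|\Delta\|\le1$, and midpoint $\theta$. Let $p^0,p^1,p$ be the corresponding prices for $q_j=1/n$. Put
$$\Gamma=\tfrac12\big(G(\theta^0)+G(\theta^1)\big)-G(\theta),\qquad\tilde\psi=\min(\psi_p,1).$$

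*Step 1 (a midpoint plan).* For each $j$, couple $\nu_{\theta^0}|_{A_j(p^0)}$ and $\nu_{\theta^1}|_{A_j(p^1)}$ by (T2). Let $\gamma$ be the sum of these couplings. By (3), the midpoints $y=(y_0+y_1)/2$ for index $j$ lie in $A_j((p^0+p^1)/2)$, and these cells overlap in null sets. Hence the total density $g$ of the midpoints satisfies, $\gamma$-a.e.,
$$g(y)\le\sqrt{f_{\theta^0}(y_0)f_{\theta^1}(y_1)}\le f_\theta(y)\exp\big(-\tfrac a8\|y_1-y_0-\Delta\|^2\big).$$
The second inequality is the strong convexity of $V$. In particular, the midpoints form a feasible plan at $\theta$. Since $e^t-1\ge t$,
$$Z:=\int\tilde\psi\,(f_\theta-g)\ge\frac a8\int\tilde\psi(y)\|y_1-y_0-\Delta\|^2d\gamma.$$
The parallelogram identity and Lemma B.1(i) give $\Gamma\ge Z+\frac14\int\|y_1-y_0\|^2d\gamma$. Now use $\tilde\psi\le1$ and $\|u\|^2+\|u-\Delta\|^2\ge\|\Delta\|^2/2$. With $c_a=\min(a/16,1/8)$,
$$\Gamma\ge c_a\|\Delta\|^2\int\tilde\psi g=c_a\|\Delta\|^2\Big(\int\tilde\psi\,d\nu_\theta-Z\Big).$$
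Since $0\le Z\le\Gamma$, it follows that $2\Gamma\ge c_a\|\Delta\|^2\int\tilde\psi\,d\nu_\theta$.

*Step 2 (size of the potential).* Let $Y,Y'$ be independent with the log-concave density $h=nf_\theta\mathbb 1_{A_j(p)}$. By log-concavity and Cauchy–Schwarz, their midpoint has density
$$2^d\int h(y+u)h(y-u)\,du\le2^dh(y)\int\sqrt{h(y+u)h(y-u)}\,du\le2^dh(y).$$
On the convex cell, $\psi_p=p_j-\|x_j-\cdot\|^2\ge0$, so $\psi_p(\frac{Y+Y'}2)\ge\frac14\|Y-Y'\|^2$. As $h\le nf(0)$, we have $\|Y-Y'\|\ge cn^{-1/d}$ with probability at least $1/2$. Thus $\mathbb E\tilde\psi(Y)\ge cn^{-2/d}$. Summing over the $N\ge n/2$ cells gives $\int\tilde\psi\,d\nu_\theta\ge cn^{-2/d}$.

Together the two steps give $\Gamma\ge cn^{-2/d}\|\Delta\|^2$. A continuous, locally midpoint convex function is convex, and the theorem follows. □

## C Estimation: Proof of Theorem 4.1

### C.1 Proof of part (a)

By (T4), $W_n:=W_1(P_{\mathcal I},P)\le n^{-1/(d+2)}$ with high probability. Since $\rho(\|z\|^2)\le\sqrt\lambda\|z\|$, in both regimes
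$$F_n(0)\le\lambda\epsilon_n+\sqrt\lambda\,W_n\le\lambda(\epsilon_n+n^{-c}).\tag{5}$$

*Step 1 (boundedness).* Choose $\delta>0$ with $(1-\delta)(1-\epsilon-3\delta)>\epsilon$ and $\delta<1/6$. Choose $K$ with $P(\|X\|>K)<\delta$, and a constant $k\ge1$ with $\rho(k^2\lambda)\ge(1-\delta)\lambda$, taking $k=1$ if $r=1$. With high probability, at most $2\delta n$ inliers lie outside $B(0,K)$.

If $\|\theta\|>k\sqrt\lambda+2K$, every plan moves mass at least $1-\epsilon_n-3\delta$ from $B(0,K)$ to $B(\theta,K)$, at unit cost at least $(1-\delta)\lambda$. Then $F_n(\theta)>F_n(0)$. So the continuous function $F_n$ attains its minimum, and in both regimes $\|\hat\theta_n\|\le\sqrt\lambda+2K+1$.

*Step 2 (the inliers move little).* Assumption 2 and the lower bound on $f$ give $s_n:=D_n-2\sqrt\lambda\ge c\sqrt\ell$. Hence $\nu_{\hat\theta_n}$ puts mass at most $n^{-c}$ outside $B(0,\sqrt\lambda+s_n/2)$. A path from an outlier into this ball has length at least $\sqrt\lambda+1$, so in both regimes it costs at least $\lambda(1-n^{-c})$. The outliers therefore cost at least $\lambda(\epsilon_n-2n^{-c})$.

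By (5), the inlier part $\pi_{\mathcal I}$ of an optimal plan at $\hat\theta_n$ costs at most $3\lambda n^{-c}$. Since $\min(t,1)\le r\max(1,1/\lambda)\rho(t)$ and $\lambda=O(\ell)$, Cauchy–Schwarz gives
$$\int\min(\|x-y\|,1)\,d\pi_{\mathcal I}\le n^{-c}.\tag{6}$$

*Step 3 (a shift leaves a deficit in the tail).* Suppose $\hat\theta_n\ne0$. Put
$$\zeta=\hat\theta_n/\|\hat\theta_n\|,\qquad t=(b+2/\|\hat\theta_n\|)/a,\qquad\varphi(y)=(1-\|y+t\zeta\|)_+.$$
On the support of $\varphi$,
$$V(y-\hat\theta_n)-V(y)\ge-\langle\hat\theta_n,\nabla V(y)\rangle\ge\|\hat\theta_n\|(at-b)=2,$$
so $f_{\hat\theta_n}\le f/4$ there. Using (6) and $1-\epsilon_n\ge1/2$,
$$n^{-c}\ge\int(\varphi(x)-\varphi(y))\,d\pi_{\mathcal I}\ge\frac12\Big(\int\varphi f-W_n\Big)-\frac14\int\varphi f.$$
As $\int\varphi f\ge ce^{-b(t+1)^2/2}$, this forces $t\ge c\sqrt\ell$. Hence $\|\hat\theta_n\|\le C\ell^{-1/2}$. □

### C.2 Prices of a random sample

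For the rest of Appendix C we work in regime (H). Let $G$ be (2) for the inliers, which are almost surely distinct. Write $p_j(\theta)$, $\psi_\theta$ and $A_j(\theta)$ for its prices, potential and cells. For $J\subseteq\mathcal I$, let $G_J$ be the criterion with masses $\mathbb 1\{j\in J\}/n$.

Since $\epsilon>0$, we can fix $\kappa>0$ with $(1+\kappa)^3(1-\epsilon_n)\le1$. For $0<u\le1/2$ set
$$L_u=\log(1/u),\qquad R(u)=C_0\sqrt{L_u},\qquad\eta_u=c_0/\sqrt{L_u}.$$
Choose $C_0$ so that $P(\|X\|>R(u))\le u^2$. Then choose $c_0$ so that $\eta_u\le1$ and
$$f_\theta\ge f/(1+\kappa)\quad\text{on }[-R(u),R(u)]^d\quad\text{for }\|\theta\|\le\sqrt d\,\eta_u.\tag{7}$$
This is possible because $V(y-\theta)-V(y)\le b\|y\|\|\theta\|+b\|\theta\|^2/2$. Finally, put
$$p_j^*(u)=\max_{\|\theta\|\le\eta_u}p_j(\theta),\qquad\eta=\eta_{1/n},\qquad p_j^*=p_j^*(1/n).$$

**Lemma C.1** (Tails of the prices). *Let $t_u=CL_u^2\min\{1,(nu)^{-2/d}\}$. For $0<u\le1/2$, both $\mathbb P(p_j^*(u)>t_u)$ and $\mathbb P(p_j^*>t_u)$ are at most $Cu$.*

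*Interpretation.* The model has more mass than the inliers need, so a high price decays geometrically across neighboring cells.

*Proof.* First let $u\ge1/n$. Split the cube in (7) into $\lceil(nu)^{1/d}\rceil^d$ equal subcubes, of squared diameter $s\le CL_u(nu)^{-2/d}$. Call a subcube $Q$ *overfull* if its inlier count $N_Q$ exceeds $(1+\kappa)\mu_Q$, where $\mu_Q=NP(Q)$. In that case
$$N_Q\le\frac{1+\kappa}{\kappa^2}\cdot\frac{(N_Q-\mu_Q)^2}{\mu_Q},$$
and the right side has mean at most $(1+\kappa)/\kappa^2$. Call an inlier *bad* if it lies in an overfull subcube or outside the cube. The number $M$ of bad inliers satisfies $\mathbb EM\le Cnu$.

Fix $\|\theta\|\le\sqrt d\,\eta_u$, and let $N(t)=\#\{j:p_j(\theta)>t\}$ for $t\ge0$. The set $\{\psi_\theta>t\}$ is covered by the cells with price above $t$, so its $\nu_\theta$-mass is at most $N(t)/n$. It contains the subcube of every inlier that is not bad and has price above $t+s$. By (7),
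$$N(t+s)-M\le(1+\kappa)^2N\,\nu_\theta(\psi_\theta>t)\le\frac{N(t)}{1+\kappa}.\tag{8}$$
Iterating $k=\lceil L_u/\log(1+\kappa)\rceil$ times gives $N(ks)\le nu+CM$, and $ks\le t_u$.

The ball $B(0,\eta_u)$ lies in the convex hull of the $2d$ points of norm $\sqrt d\,\eta_u$ on the coordinate axes. By convexity of the prices, at most $2d(nu+CM)$ indices have $p_j^*(u)>t_u$. Take expectations and use exchangeability. Since $p_j^*\le p_j^*(u)$, this proves both bounds.

Now let $u<1/n$. Choose a constant $K$ with $P(B(0,K))>1-\epsilon_n$. The ball $B(x_j,\sqrt{p_j(\theta)})$ has $\nu_\theta$-mass at most $1-\epsilon_n$, so it cannot contain $B(\theta,K)$. Thus $p_j(\theta)\le(\|x_j\|+K+1)^2$ for all $\|\theta\|\le1$. This exceeds $CL_u$ with probability at most $u$. □

We convert tails to moments as follows. Suppose $\xi\ge0$ exceeds $CL_u^s\min\{1,(nu)^{-2/d}\}$ with probability at most $Cu$, for all $u\le1/2$ and a fixed $s>0$. Summing over $u=2^{-i}$ gives
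$$\mathbb E\xi^k\le C\sum_{i\ge1}2^{-i}i^{sk}\min\{1,(2^i/n)^{2k/d}\}\le C\begin{cases}n^{-2k/d},&2k<d,\\ \ell^{sk+1}/n,&2k=d,\\ \ell^{sk}/n,&2k>d.\end{cases}\tag{9}$$

**Lemma C.2** (Gradient noise). *For $d\ge3$, $\mathbb E\|\nabla G(0)\|^2\le C(n^{-2/d}e_n^+)^2$.*

*Proof.* By Lemma B.1, $h_j=n(G-G_{\mathcal I\setminus\{j\}})$ is convex and differentiable, and $0\le h_j(\theta)\le p_j(\theta)$. Moving a distance $\eta_u$ along its gradient shows that $\|\nabla h_j(0)\|\le p_j^*(u)/\eta_u$ for every $u$. So (9) applies to $\xi=\|\nabla h_j(0)\|$ with $s=5/2$.

By (4), $\nabla G(0)$ is square integrable. Reflecting all inliers through the origin changes its sign, so its mean is zero. Applying (T3) to each coordinate gives $\mathbb E\|\nabla G(0)\|^2\le n^{-1}\mathbb E\xi^2$. Use (9) with $k=2$. □

**Lemma C.3** (The prices stay below the clip). *With high probability, $\max_{\mathcal I}\|x_j\|\le C\sqrt\ell$ and $\max_{\mathcal I}p_j^*<\lambda_0$.*

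*Proof.* With high probability every inlier satisfies $\|x_j\|\le R(1/n)$ and $f(x_j)\ge1/(n\ell^d)$. Indeed, the part of $B(0,R(1/n))$ where the second condition fails has probability at most $C\ell^{-d/2}/n$.

Take $u=\ell^{2d}/n$, so that $t_u\le C\ell^{-2}$. By Lemma C.1 and Markov's inequality, with high probability at most $\ell^{2d+1}$ indices have $p_j^*>t_u$. Then $\nu_\theta(\psi_\theta>t_u)\le\ell^{2d+1}/n$ for all $\|\theta\|\le\eta$.

Suppose $p_j(\theta)\ge\lambda_0$ for such a $\theta$, and let $h=\sqrt{\lambda_0}/8$. Then $\psi_\theta>t_u$ on $B(x_j,4h)$, and so
$$P(B(x_j,3h))\le\nu_\theta(B(x_j,4h))\le\ell^{2d+1}/n.$$
If $\|x_j\|\le\ell^{1/4}$, the left side is at least $ce^{-C\sqrt\ell}$, a contradiction. Otherwise let $z=x_j-hx_j/\|x_j\|$. Then $f(z)\ge f(x_j)e^{ah(\ell^{1/4}-h)}$, and $f\ge f(z)/2$ on $B(z,1/\ell)$. The left side is therefore at least $ce^{c\ell^{1/4}}/(n\ell^{2d})$, again a contradiction. □

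### C.3 The effect of the outliers

Let $\tau=n^{-\beta}$ and $U=\bigcup_{i\in\mathcal O}\{y:\|x_i-y\|^2<\lambda\}$. Assumption 2 gives $\nu_\theta(U)\le\tau$ for $\|\theta\|\le\sqrt\lambda$.

**Lemma C.4** (Approximate stationarity). *On the event of Lemma C.3, if $\|\hat\theta_n\|\le\eta$, then $\|\nabla G(\hat\theta_n)\|\le C\tau\sqrt\ell$.*

*Proof.* Write $\nu=\nu_{\hat\theta_n}$, $p=p(\hat\theta_n)$ and $S=S(p)$. Take an optimal plan for $F_n(\hat\theta_n)$ and $v$ as in (T5), shifted so that $\max_iv_i=\lambda$. The maximum in (T5) then equals
$$\chi(y)=\max\big\{0,\max_i(v_i-\|x_i-y\|^2)\big\}.$$
Call a path *short* if its length is below $\sqrt\lambda$, and *long* otherwise. On a long path $(x_i,y)$ we have $0\le\chi(y)=v_i-\lambda$, so $v_i=\lambda$ and $\chi(y)=0$. On almost every short path, $\chi(y)=v_i-\|x_i-y\|^2>0$. The short paths therefore have target $\nu|_{S'}$, where $S'=\{\chi>0\}$. Let $m_i$ be the short mass leaving $x_i$. Then $\sum_{\mathcal O}m_i\le\tau$.

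Let $J=\{j\in\mathcal I:v_j>p_j\}$. Every other inlier has $v_j\le p_j<\lambda$, so $m_j=1/n$. On
$$E=\bigcup_{j\in J}A_j(p)\cup(S'\setminus S)$$
we have $\chi>\psi_p$. Hence $E$ is served only by short paths from $J\cup\mathcal O$, which gives $|J|/n+\nu(S'\setminus S)\le\sum_Jm_j+\tau$. With $\delta=\sum_{\mathcal I}(1/n-m_j)$, this reads
$$\delta+\nu(S'\setminus S)\le\tau.$$
Since $\nu(S')\ge\nu(S)-\delta$, we also get $\nu(S\setminus S')\le\tau$.

Translate the target of the plan by $u$. Bound the cost of the original short paths by their new squared length, and that of the long paths by $\lambda$. This bounds $F_n(\hat\theta_n+u)$ from above, with equality at $u=0$. Minimality therefore gives $\int_{S'}y\,d\nu=\sum_im_ix_i$. Subtracting this from (4),
$$\tfrac12\|\nabla G(\hat\theta_n)\|\le\int_{S\triangle S'}\|y\|\,d\nu+\delta\max_{\mathcal I}\|x_j\|+\int_U(\|y\|+\sqrt\lambda)\,d\nu.$$
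The integral of $\|y\|$ over a set of $\nu$-mass at most $2\tau$ is at most $C\tau\sqrt\ell$, as is seen by splitting at radius $C\sqrt\ell$. Since $\lambda=O(\ell)$, the lemma follows. □

### C.4 Proof of part (b)

We first show that $\|\hat\theta_n\|\le\eta$ with high probability. Let $u=n^{-\omega}$, with $\omega\in(0,1/2)$ so small that part (a) gives $\|\hat\theta_n\|\le\eta_u$. Put $J=\{j\in\mathcal I:p_j^*(u)\le t_u\}$. Then $t_u\to0$, and by Lemma C.1, $|\mathcal I\setminus J|\le n^{1-\omega/2}$ with high probability.

By monotonicity, the prices $p$ of $G_J$ at $\hat\theta_n$ are below $\lambda$. Hence $\rho(\|x_j-y\|^2)\ge p_j-\psi_p(y)$ for $j\in J$. Integrating against an optimal plan for $F_n(\hat\theta_n)$ shows that the points of $J$ cost at least $G_J(\hat\theta_n)$. The outliers cost at least $\lambda(\epsilon_n-\tau)$. Since $F_n(\hat\theta_n)\le F_n(0)\le G(0)+\lambda\epsilon_n$, the convex set
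$$\mathcal C=\{\theta:G_J(\theta)\le G(0)+\lambda\tau\}$$
contains $\hat\theta_n$. It also contains $0$, because $G_J\le G$.

For $\|\theta\|=\eta$, Lemma B.1(iii), Hölder's inequality and (9) with $k=5/4<d/2$ give
$$G(\theta)-G_J(\theta)\le\frac1n\sum_{\mathcal I\setminus J}p_j^*\le n^{-\omega/10}\Big(\frac1n\sum_{\mathcal I}(p_j^*)^{5/4}\Big)^{4/5}=O_{\mathbb P}(n^{-2/d-\omega/10}).$$
On the same sphere, Theorem 3.1 and Lemma C.2 give $G(\theta)-G(0)\ge cn^{-2/d}/\ell$ with high probability. Also $\lambda\tau=o(n^{-2/d}/\ell)$, because $\beta>2/d$. So with high probability $\mathcal C$ misses the sphere, and by convexity $\|\hat\theta_n\|<\eta$.

Theorem 3.1 gives
$$cn^{-2/d}\|\hat\theta_n\|\le\|\nabla G(\hat\theta_n)\|+\|\nabla G(0)\|.$$
Lemmas C.2 and C.4 finish the proof. □

### C.5 Proof of part (c)

**Dimensions $d\ge4$.** Let $\tilde\theta$ be the unique minimizer of $G$. By Section C.4, Lemma C.4 and Theorem 3.1, with high probability
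$$\|\hat\theta_n-\tilde\theta\|\le Cn^{2/d-\beta}\sqrt\ell=o(n^{-1/2}).$$
The statistic $\tilde\theta$ is a translation-equivariant function of the inliers.

Take $\|\theta\|^2=1/(bn)$. Since $\mathrm{KL}(\nu_0\|\nu_\theta)\le b\|\theta\|^2/2$, Pinsker's inequality bounds the total variation between $\nu_0^{\otimes N}$ and $\nu_\theta^{\otimes N}$ by $1/2$. The events $\{\|\tilde\theta\|<\|\theta\|/2\}$ and $\{\|\tilde\theta-\theta\|<\|\theta\|/2\}$ are disjoint. By equivariance they have the same probability $z$ under $\nu_0^{\otimes N}$ and $\nu_\theta^{\otimes N}$, respectively. Thus $z\le1-z+1/2$, so $z\le3/4$. This proves the bound.

**Dimensions $d\le3$.** *Step 1 (one extreme inlier moves the gradient).* Let $e^{-W}$ be the density of the first coordinate under $P$, and $\bar F$ its upper tail. The function $W$ is even, $W-at^2/2$ is convex by (T1), and $W-bt^2/2$ is concave by Hölder's inequality. So $at\le W'(t)\le bt$ for $t\ge0$. For $s,t\ge0$ this gives
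$$\bar F(t)\asymp\frac{e^{-W(t)}}{1+t},\qquad\bar F(t+s)\le e^{-ats}\bar F(t).\tag{10}$$
Define $t_*\asymp\sqrt\ell$ by $\bar F(t_*)=1/n$, and put $h=1/(at_*)$. By (10), $c/n\le\bar F(t_*+2h)\le1/n$. Also, every set $E$ with $P(E)=1/n$ satisfies
$$\Big|\int_Ey_1\,dP\Big|\le\int_{t_*}^\infty te^{-W(t)}dt\le\frac{t_*+h}n.$$

Let $\mathcal E$ be the event that exactly one inlier $x_j$ has $|x_{j1}|>t_*+2h$. Then $\mathbb P(\mathcal E)\ge c$. By monotonicity of the prices, adding $x_j$ to the other inliers enlarges the union of the cells at $\theta=0$ by a set $E$ of mass $1/n$. By (4),
$$\partial_1G(0)-\partial_1G_{\mathcal I\setminus\{j\}}(0)=2\Big(\int_Ey_1\,dP-\frac{x_{j1}}n\Big).$$
On $\mathcal E$ this has magnitude at least $2h/n$ and sign opposite to $x_{j1}$. Replacing $x_j$ by $-x_j$ preserves the law of the sample, the event $\mathcal E$ and $G_{\mathcal I\setminus\{j\}}$. For at least one of the two signs, the increment does not cancel against $\partial_1G_{\mathcal I\setminus\{j\}}(0)$. Therefore
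$$\mathbb P\big(\|\nabla G(0)\|\ge c/(n\sqrt\ell)\big)\ge\mathbb P(\mathcal E)/2\ge c.\tag{11}$$

*Step 2 (the gradient is Lipschitz).* Work on the event of Lemma C.3, and let $\|\theta\|\le\eta$. Since $p_j$ is convex with values in $[0,p_j^*]$ on $B(0,\eta)$, we have $|p_j(\theta)-p_j(0)|\le p_j^*\|\theta\|/\eta$. Consequently
$$|\psi_\theta-\psi_0|\le C\sqrt\ell\,\|\theta\|\sum_jp_j^*\mathbb 1_{A_j(\theta)\cup A_j(0)}.$$
All these cells lie in $B(0,C\sqrt\ell)$. On that ball $f_\theta\asymp f$, so each cell has $P$-mass at most $C/n$. On the same ball,
$$\|\nabla f(y-\theta)\|\le C\sqrt\ell f(y),\qquad\|\nabla f(y-\theta)-\nabla f(y)\|\le C\ell\|\theta\|f(y).$$
Since $\int\psi_0\,dP\le n^{-1}\sum_jp_j^*$, the second formula in (4) gives
$$\|\nabla G(\theta)-\nabla G(0)\|\le\frac{C\ell\|\theta\|}n\sum_jp_j^*.$$
For $\beta>1$, the bound of Lemma C.4 is $o(1/(n\sqrt\ell))$. Combining these facts with (11), we find that with probability bounded away from zero,
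$$\|\hat\theta_n\|\ge\min\Big\{\eta,\ \frac{c\,\ell^{-3/2}}{\sum_jp_j^*}\Big\}.\tag{12}$$
By (9) with $s=2$ and $k=1$, $\sum_jp_j^*$ is $O_{\mathbb P}(n^{1/3})$ for $d=3$ and $O_{\mathbb P}(\ell^3)$ for $d=2$. This proves those two cases.

*Step 3 (the line).* For $d=1$ it remains to show that $\sum_jp_j^*=O_{\mathbb P}(1/\ell)$. Fix $K\ge2$ and let $k_0=\lfloor(n/K)^{2/3}\rfloor$. Put
$$u_0=\frac1{Kn},\qquad u_k=\frac12\Big(\frac k{k_0}\Big)^{3/2}\quad(1\le k\le k_0),$$
and define $z_k$ by $\bar F(z_k)=u_k$. The intervals $\pm[z_k,z_{k-1}]$ each have mass of order $K\sqrt k/n$, with absolute constants. By Chernoff's bound, with probability at least $1-2/K-2\sum_{k\ge1}e^{-cK\sqrt k}$ they contain every inlier and none is overfull. This lower bound tends to one as $K\to\infty$.

By (10), $f/\bar F\ge c\sqrt{\log(1/\bar F)}$ on $[0,\infty)$. Hence
$$z_{k-1}-z_k\le\frac{C\log(u_k/u_{k-1})}{\sqrt{\log(1/u_k)}}\le\frac{C_K}{k\sqrt{\log(1/u_k)}}.$$
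Let $h_j$ be the length of the interval containing $x_j$. Since $z_0\le R(1/n)$, the argument for (8) gives, for $|\theta|\le\eta$ and $t\ge0$,
$$\#\{j:p_j(\theta)>t+h_j^2\}\le\frac{\#\{j:p_j(\theta)>t\}}{1+\kappa}.$$
Integrating over $t$ and rearranging,
$$\sum_jp_j(\theta)\le\frac{1+\kappa}\kappa\sum_jh_j^2\le C_K\sum_{k\le k_0}\frac{k^{-3/2}}{\log(1/u_k)}\le\frac{C_K}\ell.$$
In the last step, $\log(1/u_k)\ge c\ell$ for $k\le\sqrt{k_0}$, and the remaining terms sum to $O(k_0^{-1/4})$. Convexity gives $p_j^*\le p_j(\eta)+p_j(-\eta)$, and (12) completes the proof. □

## D Recovery and Arbitrary Outliers

### D.1 Proof of Theorem 4.2

(a) For $t\ge1$, $H(t)\asymp t^{d-2}e^{-t^2/2}$. Hence
$$(1-o(1))\sqrt{2\ell}\le\varrho_n\le(2+o(1))\sqrt\ell,$$
and shifting $\varrho_n$ by $O(\ell^{-1/2})$ changes $H(\varrho_n)$ by a bounded factor. Eventually $D_n\ge\varrho_n$, so Assumption 2 holds with $\beta=1/2$. Theorem 4.1(a) gives $\|\hat\theta_n\|\le t_n:=C\ell^{-1/2}$ with high probability.

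The mass $\nu_\theta(B(x,\sqrt\lambda))$ is strictly decreasing in $\|x-\theta\|$, by the stochastic ordering of noncentral $\chi^2$ laws. So $x$ is flagged exactly when $\|x-\hat\theta_n\|>\varrho_n$. Since $nH(\varrho_n+t_n)\ge c\delta_n$ and $nH(D_n)=o(\delta_n)$, eventually $D_n>\varrho_n+t_n$. Every outlier is then flagged. An inlier can be flagged only if its norm exceeds $\varrho_n-t_n$, and the probability that any does is at most $nH(\varrho_n-t_n)\le C\delta_n$.

(b) Fix the indices and admissible positions of all but one outlier. Choose the last outlier uniformly among the other $N+1$ indices, and draw its position independently from $P$ conditioned on $\{\|x\|>D_n\}$. Given the data, its index is uniform over those of the $N+1$ points whose norm exceeds $D_n$. With probability $1-(1-H(D_n))^N$ there are at least two such points. Any procedure then errs with conditional probability at least $1/2$. By averaging, some fixed choice of the index and position gives the stated failure probability. □

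### D.2 Proof of Theorem 4.3

(a) Since $\lambda\to\infty$, the product coupling and dominated convergence give $\mathrm{OT}_\rho(P_n,\nu_*)\le\lambda(\epsilon+o_{\mathbb P}(1))$. Also $P_n(B(0,\lambda^{1/4}))\ge1-\epsilon-o_{\mathbb P}(1)$.

For fixed $s>0$, let $z(s)=\hat\nu_n(\|y\|>s\sqrt\lambda)$. Every coupling of $P_n$ and $\hat\nu_n$ moves mass at least $z(s)-\epsilon-o_{\mathbb P}(1)$ from $B(0,\lambda^{1/4})$ to $\{\|y\|>s\sqrt\lambda\}$. The unit cost there is at least $\lambda(\rho_{1,r}(s^2)-o(1))$, because $\rho_{\lambda,r}(t)=\lambda\rho_{1,r}(t/\lambda)$. Comparing costs gives
$$z(s)\le\epsilon+\frac\epsilon{\rho_{1,r}(s^2)}+o_{\mathbb P}(1).$$
The deterministic part tends to $(1+r)\epsilon<1-\alpha$ as $s\uparrow1$, and to $2\epsilon<\alpha$ as $s\to\infty$. So there are constants $s_1<1<s_2$, depending only on $(\epsilon,\alpha,r)$, such that $z(s_1)<1-\alpha$ and $z(s_2)<\alpha$ with high probability.

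Take $K=\max\{(1-s_1)^{-1},s_2+2\}$. With high probability every inlier has norm at most $R_n$, so its ball of radius $\sqrt\lambda$ contains $B(0,s_1\sqrt\lambda)$. It is not flagged. The ball around an outlier misses $B(0,s_2\sqrt\lambda)$, so every outlier is flagged.

(b) Let $P=\nu_*=\delta_0$, and take any $\lambda_n\to\infty$. Put all outliers at a point $x$ with $\|x\|^2/\lambda_n\to\infty$. The candidate $\delta_0$ costs $\lambda(\epsilon+o(1))$. We add a second candidate that is eventually cheaper and gives the wrong flags.

If $\epsilon>\alpha/2$, add $(1-\alpha)\delta_0+\alpha\delta_x$. It costs at most $\lambda|\alpha-\epsilon_n|$, and $|\alpha-\epsilon|<\epsilon$. It flags no outlier.

If $(1+r)\epsilon>1-\alpha$, choose $\zeta$ with $\max(0,1-\alpha-\epsilon)<\zeta<\min(r\epsilon,1-\epsilon)$, and a point $x'$ with $\|x'\|^2=\lambda+1$. Add
$$(1-\epsilon_n-\zeta)\delta_0+\epsilon_n\delta_x+\zeta\delta_{x'}.$$
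It costs at most $\zeta(\lambda+1)/r$, and $\zeta/r<\epsilon$. It flags every inlier, because eventually $1-\epsilon_n-\zeta<\alpha$. □

### D.3 Proof of Proposition 4.4

Let $R=C_0\sqrt\ell$, so that $P(\|X\|>R)\le n^{-2}$. Take $K=16C_0^2$, so that $\sqrt\lambda\ge4R$. With high probability all inliers lie in $B(0,R)$.

As in Section D.2, $F_n(0)\le\lambda(\epsilon_n+o_{\mathbb P}(1))$. If $\|\theta\|>\sqrt\lambda/2$, every plan moves mass at least $1-\epsilon_n-o_{\mathbb P}(1)$ from $B(0,\lambda^{1/4})$ to $B(\theta,\lambda^{1/4})$, at unit cost at least $\lambda(1/(4r)-o(1))$. These error terms depend on neither $\theta$ nor the outlier positions. Since
$$\frac{1-\epsilon_n}{4r}-\epsilon_n\ge\frac1{4r(4r+2)},$$
we have $\|\hat\theta_n\|\le\sqrt\lambda/2$ with high probability.

Let $\pi$ be an optimal plan at $\hat\theta_n$, with optimal weights $w$ from (1). Freezing the weights and translating the target gives an upper bound for $F_n$ that is tight at $\hat\theta_n$. Hence $\int w^r(x-y)\,d\pi=0$. The formula for the weights gives $w^r\|x-y\|\le\sqrt\lambda$.

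Let $\pi'$ be the part of $\pi$ from the inliers to $B(\hat\theta_n,R)$, and put $\epsilon'=\epsilon_n+n^{-2}$. The mass of $\pi'$ is at least $1-\epsilon'$. Its paths have length at most $\sqrt\lambda$, so their weights equal $1$. Therefore $\|\int(x-y)\,d\pi'\|\le\epsilon'\sqrt\lambda$.

The first marginal of $\pi'$ misses at most $n^{-2}$ of the inlier mass. Its second marginal misses at most $\epsilon_n$ of $\nu_{\hat\theta_n}|_{B(\hat\theta_n,R)}$, which is symmetric about $\hat\theta_n$. Thus
$$\Big\|\int(x-\bar x_{\mathcal I})\,d\pi'\Big\|\le2Rn^{-2},\qquad\Big\|\int(y-\hat\theta_n)\,d\pi'\Big\|\le R\epsilon_n.$$
Adding the three bounds gives $(1-\epsilon')\|\hat\theta_n-\bar x_{\mathcal I}\|\le\frac32\epsilon'\sqrt\lambda$. Since $\epsilon'\le1/4$, the proposition follows. □
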